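# Short Proofs of Partial Optimality in Cubic Correlation Clustering, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cubic correlation clustering, edges and triangles of a graph carry real costs, and a cost is paid whenever its nodes share a cluster. Stein, Andres and Di Gregorio (2025) state eleven sufficient conditions for fixing part of an optimal clustering. We prove ten of them in a few lines each, two under weaker hypotheses. The eleventh is their subgraph condition, which has by far the longest proof. We show by an instance with four nodes that it is false as stated. We prove it with a corrected threshold by one double count, and we show that this threshold is best possible.

## 1 Introduction

We consider the problem of dividing a finite graph $G=(V,E)$ into clusters at minimum cost. A *clustering* is a partition of $V$ whose blocks induce connected subgraphs. Costs are attached to the edges and to a set $T$ of triangles of $G$. We treat both as node sets and call the elements of $F:=E\cup T$ *cliques*.

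**Definition 1.** Let $c\in\mathbb R^F$. The *vector* $x\in\{0,1\}^F$ of a partition of $V$ has $x_e=1$ exactly if $e$ lies within one block. The *cubic correlation clustering* problem asks for a clustering whose vector minimizes
$$\phi(x):=\sum_{e\in F}c_e x_e .$$

We omit the constant term, which does not affect optimality. Note that $x_{pqr}=x_{pq}x_{pr}x_{qr}$.

A *partial optimality condition* is a hypothesis on the costs which guarantees that some optimal vector has prescribed entries. The main result of Stein, Andres and Di Gregorio (2025), cited below as [S], is the system of eleven such conditions in their Section 4. In this article, we ask how little is needed to prove it. The outcome is as follows.

| Statement in [S] | Here | Outcome |
|---|---|---|
| Propositions 10, 11, 12 | Proposition 3 | proved together |
| Proposition 14 | Proposition 6 | proved |
| Proposition 15 | Proposition 7 | proved under a weaker hypothesis |
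| Proposition 16 | Proposition 8 | proved |
| Proposition 18 | Proposition 9, Section 5 | false; sharp correction proved |
| Corollaries 19, 20 | Proposition 10 | proved, the second under weaker hypotheses |
| Proposition 21, Corollary 22 | Proposition 11 | proved |

The proofs become shorter for two reasons. Firstly, we modify partitions directly. This removes the cycle inequalities and the arguments about cycles and paths in Lemmas 7, 9 and 13 of [S]. Secondly, for the subgraph condition, [S] sum over $2^{k-2}$ bipartitions of $k$ blocks, with eight counting cases and a separate argument for $k=3$. We add up the $k$ cuts around the individual blocks instead.

Proposition 18 of [S] is the only condition that we do not prove as printed, and Example 12 shows that no such proof exists. Our correction coincides with the printed statement whenever the subgraph contains no triangle of negative cost. The proofs below use no external results.

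## 2 Related Work

Higher-order correlation clustering goes back to Kim et al. (2014). For edge costs alone, partial optimality conditions are due to Alush and Goldberger (2012) and Lange et al. (2018, 2019). Stein et al. (2023) extend these to cubic costs on complete graphs and add further conditions, and [S] pass to arbitrary graphs. The subgraph condition appears already as Proposition 4.7 in the arXiv version of Stein et al. (2023). Our counterexample is a complete graph, so it applies there too. We know of no earlier correction.

The strategy of modifying a solution without increasing its cost is that of improving maps (Shekhovtsov, 2013). The modifications we use are the cut and join maps of Lange et al. (2019) and their compositions in [S], expressed in terms of partitions. For edge costs, Stein et al. (2023) note that a general graph can be completed by edges of cost zero. Lemma 2 is a form of the same observation.

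The double count in Proposition 9 has a classical antecedent: the cuts around the blocks of a partition cover every edge between blocks twice. This fact underlies the isolation heuristic of Dahlhaus et al. (1994) and the cut cone relaxation of correlation clustering; see Yarkony and Fowlkes (2015, Section 3). Our contribution is to apply it to the subgraph condition, where the triangles that are covered three times determine the correct threshold.

## 3 Preliminaries

We begin by discarding the connectivity constraint.

**Lemma 2.** *The vector of any partition of $V$ is also the vector of a clustering.*

*Proof.* Replace each block by its connected components. A clique lies within a block if and only if it lies within one of these components. ∎

Thus, we minimize over the set $X$ of vectors of all partitions of $V$. By the blocks of $x\in X$ we mean those of a fixed partition with vector $x$. To *split along* $U\subseteq V$ is to replace each block $B$ by $B\cap U$ and $B\setminus U$. Empty blocks are always dropped.

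For $r\in\mathbb R$, write $r^\pm=\max\{0,\pm r\}$. For $D\subseteq F$, let $c(D)$, $c^\pm(D)$, $|c|(D)$ and $\phi_D(x)$ be the sums over $e\in D$ of $c_e$, $c_e^\pm$, $|c_e|$ and $c_ex_e$, respectively. Let $S,Z\subseteq D$, possibly empty, be such that $x=1$ on $S$ and $x=0$ on $Z$. Writing $c=c^+-c^-$ gives
$$c^+(S)+c^-(Z)-c^-(D)\;\le\;\phi_D(x)\;\le\;c^+(D)-c^-(S). \tag{1}$$

## 4 Partial Optimality Conditions

For $U\subseteq V$ and $ij\in E$, we use three sets of cliques:
$$\partial U:=\{e\in F: e\text{ meets both }U\text{ and }V\setminus U\},$$
$$F_U:=\{e\in F:e\subseteq U\},\qquad Z_{ij}:=\{e\in F: i,j\in e\}.$$
In the notation of [S], $\partial U=\delta(U)\cup T_{\delta(U)}$ and $Z_{ij}=\{ij\}\cup T_{\{ij\}}$. If $x_{ij}=0$, then $x=0$ on $Z_{ij}$.

### 4.1 Cut Conditions

One statement covers all three cut conditions.

**Proposition 3.** *Let $U\subseteq V$ and $S\subseteq\partial U$ satisfy $c^+(S)\ge c^-(\partial U)$. If $S=\emptyset$, some optimal vector vanishes on $\partial U$. Otherwise, some optimal vector vanishes on at least one element of $S$.*

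*Proof.* Let $x$ be optimal. We may assume that $x=1$ on $S$. Splitting along $U$ sets the entries in $\partial U$ to zero and preserves all others. By (1), the cost changes by $-\phi_{\partial U}(x)\le c^-(\partial U)-c^+(S)\le0$. ∎

Propositions 10, 11 and 12 of [S] are the cases $S=\emptyset$, $S=\{ij\}$ and $S=\{ij,ik,ijk\}$. In the last case, a zero on any element of $S$ implies $x_{ijk}=0$.

### 4.2 Join Conditions

We first record the effect of two further modifications.

**Lemma 4.** *Let $x\in X$ and $ij\in E\cap\partial U$. Obtain $x'$ by splitting along $U$ and then merging the blocks of $i$ and $j$. If $S,Z\subseteq\partial U$ are such that $x'=1$ on $S$ and $x=0$ on $Z$, then*
$$\phi(x')-\phi(x)\le |c|(\partial U)-c^-(S)-c^-(Z).$$

*Proof.* The merged blocks lie on opposite sides of the cut, so the partitions induced on $U$ and on $V\setminus U$ do not change. Hence the difference equals $\phi_{\partial U}(x')-\phi_{\partial U}(x)$. By (1), we have $\phi_{\partial U}(x')\le c^+(\partial U)-c^-(S)$ and $\phi_{\partial U}(x)\ge c^-(Z)-c^-(\partial U)$. ∎

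Whenever a set $H\subseteq V$ is given, we write
$$N:=c^-(\partial H),\qquad g(x):=\sum_{e\in F_H}c_e(1-x_e),\qquad f(U):=c(F_H\cap\partial U)\quad\text{for }U\subseteq H.$$
Thus $g(x)$ is the cost of the cliques in $H$ that $x$ separates, and $f(U)=f(H\setminus U)$ is the cost of a cut within $H$.

**Lemma 5.** *Let $x\in X$ and $H\subseteq V$. Obtain $x'$ by removing the nodes of $H$ from their blocks and making $H$ a new block. Then*
$$\phi(x')-\phi(x)=g(x)-\phi_{\partial H}(x)\le g(x)+N.$$

*Proof.* We have $x'=1$ on $F_H$, $x'=0$ on $\partial H$, and $x'=x$ elsewhere. The inequality follows from (1). ∎

The first join condition is Proposition 14 of [S].

**Proposition 6.** *Let $U\subseteq V$ and $ij\in E\cap\partial U$. If $c_{ij}^-+c^-(Z_{ij})\ge|c|(\partial U)$, then some optimal vector has $x_{ij}=1$.*

*Proof.* If $x$ is optimal and $x_{ij}=0$, apply Lemma 4 with $S=\{ij\}$ and $Z=Z_{ij}$. ∎

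The next condition joins a whole triangle.

**Proposition 7.** *Let $H=ijk\in T$ and $\mu:=\min\{0,c_{ij},c_{ik},c_{jk}\}$. If $c^-(F_H)+\mu\ge c^+(F)$, then some optimal vector has $x_{ijk}=1$.*

*Proof.* Let $x$ be optimal with $x_{ijk}=0$. At most one edge of $H$ has value $1$, so $\phi_{F_H}(x)\ge\mu$. Merge all blocks that meet $H$. No entry of $x$ decreases, so the cost changes by at most
$$c(F_H)-\mu+c^+(F\setminus F_H)=c^+(F)-c^-(F_H)-\mu\le0. \qquad ∎$$

Proposition 15 of [S] assumes that, for some $U$ with $S:=\{ij,ik,ijk\}\subseteq\partial U$,
$$c^-(F_H)+\mu-c^+(F)\ge c^-(\partial U)-c^-(S).$$
The right-hand side is non-negative, so Proposition 7 implies their statement. In particular, no search for $U$ is needed.

We continue with Proposition 16 of [S].

**Proposition 8.** *Let $H=ijk\in T$, and let $U,U'\subseteq V$ satisfy $ij,ik\in\partial U$ and $jk,ik\in\partial U'$. Suppose that*
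$$c^-(\{ij,ik,ijk\})+c^-(Z_{ij}\cup Z_{ik})\ge|c|(\partial U), \tag{2}$$
$$c^-(\{jk,ik,ijk\})+c^-(Z_{jk}\cup Z_{ik})\ge|c|(\partial U'), \tag{3}$$
$$c(F_H)+c^-\big(\partial H\setminus(Z_{ij}\cup Z_{ik}\cup Z_{jk})\big)\le0. \tag{4}$$
*Then some optimal vector has $x_{ik}=1$.*

*Proof.* Let $x$ be optimal with $x_{ik}=0$.

If $x_{jk}=1$, then $x_{ij}=0$, and splitting along $U$ keeps $j$ and $k$ together. So Lemma 4 applies to the edge $ik$ with $S=\{ij,ik,ijk\}$ and $Z=Z_{ij}\cup Z_{ik}$. By (2), the cost does not increase. The case $x_{ij}=1$ is symmetric, with $U'$ and (3).

Otherwise, $x=0$ on $Z_{ij}\cup Z_{ik}\cup Z_{jk}$, and $g(x)=c(F_H)$. By (1), the change of cost in Lemma 5 is at most the left-hand side of (4). ∎

We now come to the subgraph condition. Fix $H\subseteq V$ and an edge $ij\in F_H$. Let $t(x)$ be the total cost of the triangles in $F_H$ that meet three blocks of $x$. The auxiliary function $\phi_{c'}$ defined by Equations (13)–(15) of [S] is
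$$\psi(x):=\sum_{pq\in E\cap F_H}c_{pq}(1-x_{pq})+\sum_{pqr\in T\cap F_H}c_{pqr}\Big(\frac{1+x_{pq}+x_{pr}+x_{qr}}2-2x_{pqr}\Big).$$
The last bracket equals $0$, $1$ or $\frac12$ when $pqr$ meets one, two or three blocks, respectively. Hence $\psi=g-t/2$.

Proposition 18 of [S] has two hypotheses. The first is that the maximum of $\psi$ over the clusterings of $G[H]$ is zero. By Lemma 2, and since $\psi$ vanishes when $H$ is a block, this means
$$2g(x)\le t(x)\qquad\text{for all }x\in X. \tag{5}$$
The second is the case $\theta=N$ of
$$f(U)\le-\theta\qquad\text{for all }U\subseteq H\text{ with }i\in U,\ j\notin U. \tag{6}$$
The claimed conclusion is that some optimal vector has $x_{ij}=1$. The correct threshold involves the quantity $\tau:=c^-(T\cap F_H)$.

**Proposition 9.** *If (5) holds, and (6) holds with $\theta=N+\min\{N,\tau/2\}$, then some optimal vector has $x_{ij}=1$.*

*Proof.* Applying (5) to the partition $\{U,V\setminus U\}$ gives $f(U)\le0$ for every $U\subseteq H$.

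Let $x$ be optimal with $x_{ij}=0$. Let $P$ be the partition it induces on $H$, with blocks $A\ni i$ and $B\ni j$. A clique in $F_H$ that meets exactly $k\ge2$ blocks belongs to $\partial C$ for exactly $k$ blocks $C\in P$. Therefore,
$$2g(x)+t(x)=\sum_{C\in P}f(C)\le f(A)+f(B)\le-2N-\min\{2N,\tau\}, \tag{7}$$
where the last step applies (6) to $A$ and $H\setminus B$.

Suppose that $g(x)>-N$. Then $t(x)>-2N$ by (5), and $t(x)\ge-\tau$ by definition. So $t(x)\ge-\min\{2N,\tau\}$, and adding $2g(x)>-2N$ contradicts (7). Hence $g(x)\le-N$, and Lemma 5 yields an optimal vector in which $H$ is a block. ∎

If $\tau=0$ or $N=0$, this is exactly the statement in [S]. For $T=\emptyset$, it is the multicut subgraph criterion of Lange et al. (2019, Theorem 2) for $G[H]$. In all cases, $\theta=2N$ suffices.

Corollaries 19 and 20 of [S] are presented there as consequences of their Proposition 18. They are nevertheless true with the threshold $N$.

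**Proposition 10.** *In each of the following cases, some optimal vector has $x_{ik}=1$.*

*(a) $H=ik\in E$ and $c_{ik}\le-N$.*

*(b) $H=ijk\in T$ and*
$$c_{ij}+c_{jk}\le0,\qquad c_{ij}+c_{ik}+c_{ijk}\le-N,\qquad c_{jk}+c_{ik}+c_{ijk}\le-N.$$

*Proof.* By Lemma 5, it suffices to show that $x_{ik}=0$ implies $g(x)\le-N$. In (a), we have $g(x)=c_{ik}$.

In (b), the last two hypotheses say that $f(\{i\})\le -N$ and $f(\{k\})\le-N$. If $H$ meets two blocks, then $g(x)$ is one of these two cut costs. If it meets three, then
$$2g(x)=f(\{i\})+f(\{k\})+c_{ij}+c_{jk}\le-2N. \qquad ∎$$

Part (b) uses only three of the seven inequalities assumed in Corollary 20 of [S]. It remains to prove their Proposition 21 and Corollary 22.

**Proposition 11.** *Let $H\subseteq V$. In each of the following cases, some optimal vector equals $1$ on $F_H$.*

*(a) For every edge $ij\in F_H$,*
$$\max_{x\in X:\,x_{ij}=0}g(x)\le\min_{x\in X:\,x_{ij}=0}\phi_{\partial H}(x).$$

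*(b) $c\le0$ on $F_H$, and $f(U)\le-N$ whenever $\emptyset\ne U\subsetneq H$.*

*Proof.* Let $x$ be optimal. We may assume that $x_{ij}=0$ for some edge $ij\in F_H$. In (a), we have $g(x)\le\phi_{\partial H}(x)$.

In (b), let $A$ be the intersection of $H$ with the block of $i$. Every clique counted in $f(A)$ is also counted in $g(x)$, and the remaining terms of $g(x)$ are non-positive. So $g(x)\le f(A)\le-N$.

In both cases, Lemma 5 completes the proof. ∎

## 5 Sharpness of the Subgraph Condition

We first show that the threshold $\theta=N$ is insufficient.

**Example 12.** Let $G$ be the complete graph on $\{i,j,k,z\}$, let $T$ contain all triples, and let $H=\{i,j,k\}$. The non-zero costs are
$$c_{ij}=-1,\qquad c_{ik}=c_{jk}=1,\qquad c_{ijk}=-2,\qquad c_{iz}=-2,\qquad c_{jz}=2.$$
Here, $\psi(x)=4x_{ijk}-2x_{ik}-2x_{jk}$ has maximum $0$. Moreover, $N=2$ and $f(\{i\})=f(\{i,k\})=-2$. So both hypotheses of Proposition 18 of [S] hold.

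If $x_{ij}=1$, then $x_{ik}=x_{jk}=x_{ijk}$ and $x_{iz}=x_{jz}$, whence $\phi(x)=-1$. But the clustering $\{\{i,z\},\{j\},\{k\}\}$ has cost $-2$. Thus no optimal vector has $x_{ij}=1$.

Appendix A locates the error in the original proof. Varying the costs shows that no smaller threshold depending only on $N$ and $\tau$ can replace that of Proposition 9 when $N>0$. For $N=0$, hypothesis (6) of Proposition 9 already follows from (5).

**Proposition 13.** *Let $N>0$, $\tau\ge0$ and $\theta<N+\min\{N,\tau/2\}$. There are an instance, a set $H$ with these values of $N$ and $\tau$, and an edge $ij\in F_H$ such that (5) and (6) hold, but every optimal vector has $x_{ij}=0$.*

*Proof.* Choose $a\in(0,N)$ so close to $N$ that $s:=\min\{a,\tau/2\}$ satisfies $a+s\ge\theta$. Take the complete graph on $V=\{i,j,k,p,q,r,z\}$ with all triples, and let $H=V\setminus\{z\}$. Set
$$c_{ij}=-a,\quad c_{ik}=c_{jk}=s,\quad c_{ijk}=-2s,\quad c_{iz}=-N,\quad c_{jz}=N,\quad c_{pqr}=2s-\tau,$$
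and let all other costs be zero. As $c_{pqr}\le0$, we have $c^-(\partial H)=N$ and $c^-(T\cap F_H)=\tau$.

The triangle $pqr$ contributes a non-positive amount to both $\psi$ and $f$. The contribution of the cliques within $\{i,j,k\}$ to $\psi$ is

- $0$ if $i$ and $j$ share a block,
- $-a-s$ if $k$ shares a block with exactly one of $i$ and $j$,
- $s-a\le0$ if the three nodes lie in different blocks.

So (5) holds. Also, $f(U)\le-a-s\le-\theta$ whenever $U$ separates $i$ from $j$, which is (6).

If $x_{ij}=1$, the terms involving $k$ or $z$ cancel as in Example 12, so $\phi(x)\ge-a+c_{pqr}$. The clustering $\{\{i,z\},\{j\},\{k\},\{p,q,r\}\}$ has the smaller cost $-N+c_{pqr}$. ∎

## 6 Conclusion

Ten of the eleven conditions of [S] follow from elementary modifications of a partition and the estimate (1). The subgraph condition needs only the double count (7) in addition, once its threshold is raised from $N$ to the sharp value $N+\min\{N,\tau/2\}$. The algorithms of [S] use the subgraph condition only through their Corollaries 19 and 20. By Proposition 10, the counterexample therefore does not invalidate any condition that these algorithms test.

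## Appendix A. The Sum over Bipartitions

This appendix is not needed for the results above. It restates the counting argument of [S] as an average, in order to identify the missing term.

Let $x\in X$ have $x_{ij}=0$, and define $P$, $A$ and $B$ as in the proof of Proposition 9. Obtain $x''$ by merging the blocks of $i$ and $j$. Let $t_{AB}(x)$ be the total cost of the triangles in $F_H$ that meet $A$, $B$ and a third block. Form $U$ by adding to $A$ each block of $P\setminus\{A,B\}$ independently with probability $\frac12$. Then
$$g(x)-\mathbb E f(U)=\tfrac12\big(\psi(x'')-t_{AB}(x)\big). \tag{8}$$
Indeed, a clique in $F_H$ that meets both $A$ and $B$ has coefficient $0$ on both sides. Any other clique in $F_H$ has coefficient $0$, $\frac12$ or $\frac14$ on both sides when it meets one, two or three blocks of $P$, respectively.

The quantity $W$ in [S] is $2^{|P|-2}$ times the left-hand side of (8). It is evaluated there as $2^{|P|-3}\psi(x'')$, which omits $t_{AB}(x)$. For the partition into singletons in Example 12, the left-hand side of (8) is $1$, whereas $\psi(x'')=0$ and $t_{AB}(x)=-2$.

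By (8) and Lemma 5, the original argument does justify the threshold $\theta=N$ if (5) is replaced by the requirement that $\psi(x'')\le t_{AB}(x)$ for all partitions separating $i$ from $j$.

## References

A. Alush and J. Goldberger. Ensemble segmentation using efficient integer linear programming. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(10), 2012.

E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

S. Kim, C. D. Yoo, S. Nowozin and P. Kohli. Image segmentation using higher-order correlation clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36(9), 2014.

J.-H. Lange, A. Karrenbauer and B. Andres. Partial optimality and fast lower bounds for weighted correlation clustering. In *ICML*, 2018.

J.-H. Lange, B. Andres and P. Swoboda. Combinatorial persistency criteria for multicut and max-cut. In *CVPR*, 2019. arXiv:1812.01426.

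A. Shekhovtsov. *Exact and Partial Energy Minimization in Computer Vision*. PhD thesis, Czech Technical University in Prague, 2013.

D. Stein, S. Di Gregorio and B. Andres. Partial optimality in cubic correlation clustering. In *ICML*, PMLR 202:32598–32617, 2023. arXiv:2302.04694.

[S] D. Stein, B. Andres and S. Di Gregorio. Partial optimality in cubic correlation clustering for general graphs. arXiv:2510.20431, 2025.

J. Yarkony and C. C. Fowlkes. Planar ultrametric rounding for image segmentation. arXiv:1507.02407, 2015.
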